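\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Meta Optimality for Demographic Parity\\
Constrained Regression via Quantile Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Fukuchi's meta-theorem, which compares the minimax error of regression under demographic parity with that of conventional regression. Its original proof uses convex potentials, sieves, chaining, and peeling. We give an elementary proof from two lemmas: a triangle inequality for a least squares fit between quantile functions, and a bound on the error of an empirical quantile function. The proof needs no complexity assumption, reduces the cost of post-processing to order $\ln(n)/n$, and uses one extra observation per group where the original doubles the sample. We also show that the two conventions we retain from the original proof, the extra data and the presence of identical groups in the model, cannot be dropped.
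\end{abstract}

\section{Introduction}
A predictor trained on historical records can reproduce the disparities between social groups found in those records. Demographic parity guards against this by requiring the predictions to have the same distribution in every group. For squared loss, the best such predictor is obtained by post-processing: one composes the usual regression function with an optimal transport map to a Wasserstein barycenter~\cite{chzhen2020,legouic2020}.

The statistical cost of the constraint has been studied in particular models, notably linear ones~\cite{chzhen2022,fukuchi2023}. Fukuchi~\cite{fukuchi2025} gave a meta-theorem that covers many models at once. It bounds the fair minimax error from below by the conventional minimax error, and from above by a multiple of the conventional error plus a term for estimating the transport maps.

The proof of that upper bound is long. It minimizes an empirical objective over a sieve of congruent convex potentials. The analysis requires a curvature inequality for potentials, a multi-sample Bernstein inequality, chaining in two metrics, two entropy estimates, and a peeling theorem for sieved $M$-estimators. A further step compares the barycenter of the fitted predictions with that of the true ones. None of this is needed if one works with quantile functions, in which the barycenter is an average.

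\paragraph{Our contributions}
({\bfseries An elementary proof})
We prove the meta-theorem from two short lemmas. The only facts we quote from optimal transport are the optimality of the monotone coupling and the known formula for the fair Bayes-optimal regressor. No result of~\cite{fukuchi2025} is used.

({\bfseries Post-processing by quantile matching})
Our algorithm fits a Lipschitz map from each group's sorted predictions to their average over the groups. We regard the predictions as perturbed copies of the true regression values. The base learner can therefore be arbitrary, and the predictions need not be independent.

({\bfseries A faster rate for the transport maps})
The maps are estimated with squared error $O(\ln(n)/n)$ whatever the complexity of their class. This is at least as fast as every rate in~\cite{fukuchi2025}.

Appendix~\ref{sec:proofs} contains the complete proof. Appendix~\ref{sec:examples} gives two counterexamples concerning the wording of the original statement; the proof does not depend on them.

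\paragraph{Notations}
We write $[m]=\{1,\dots,m\}$, $a\lor b=\max\{a,b\}$, and $a\land b=\min\{a,b\}$. As in~\cite{fukuchi2025}, $a_:$ stands for a family $(a_s)_{s\in[M]}$. The norm of $L^2(0,1)$ is $\|\cdot\|$. The quantile function of a distribution function $F$ is $Q(u)=\inf\{z:F(z)\ge u\}$. It maps the uniform law on $(0,1)$ to the law of $F$, and $Q(u)\le z$ if and only if $u\le F(z)$. We set $\rho(x)=(1+\ln x)/x$, which is decreasing on $[1,\infty)$.

\section{Problem Setup and Preliminaries}
\subsection{Fair Regression Problems}
We use the setting of~\cite{fukuchi2025}. There are $M\ge2$ groups with known positive weights $w_:$ summing to one. Outcomes and regressors take values in a bounded open set $\Omega\subset\R$, whose diameter we call $B$. In group $s$, the feature and outcome $(X^{(s)},Y^{(s)})$ have law $\mu_s$, and the Bayes-optimal regressor is $f^*_{\mu,s}(x)=\E[Y^{(s)}\mid X^{(s)}=x]$. The laws of $X^{(s)}$ and $f^*_{\mu,s}(X^{(s)})$ are $\mu_{X,s}$ and $\mu_{f,s}$. As in~\cite{fukuchi2025}, every $\mu_{f,s}$ is assumed to have a density.

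The tuple $\mu_:$ lies in a model $\cP$, and $\cP_s=\{\mu_s:\mu_:\in\cP\}$. A learning algorithm, possibly randomized, receives $n_s$ independent observations $(X^{(s)}_i,Y^{(s)}_i)$ from each $\mu_s$. Put $n=\sum_sn_s$ and $\tilde n=\min_sn_s/w_s$.

\paragraph{Fairness}
A regressor $f_:$ satisfies \emph{demographic parity} if the law of $f_s(X^{(s)})$ does not depend on $s$. An algorithm is \emph{consistently fair} if its output converges in probability to such a regressor when all sample sizes tend to infinity. Convergence is measured in the distance $d_{\mu_{X,:}}$ defined next.

\paragraph{Accuracy}
For probability measures $\nu_:$, let
\[
d^2_{\nu_s}(f_s,g_s)=\int(f_s-g_s)^2\,d\nu_s,
\qquad
d^2_{\nu_:}(f_:,g_:)=\sum_sw_s\,d^2_{\nu_s}(f_s,g_s).
\]
The target of estimation is the \emph{fair Bayes-optimal regressor} $\bar f^*_{\mu,:}$, the regressor closest to $f^*_{\mu,:}$ in $d_{\mu_{X,:}}$ among those satisfying demographic parity.

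\paragraph{Optimality}
The fair and conventional minimax errors are
\[
\bar\cE_{n_:}(\cP)=\inf_{\bar f_{n,:}}\sup_{\mu_:\in\cP}\E\,d^2_{\mu_{X,:}}(\bar f_{n,:},\bar f^*_{\mu,:}),
\qquad
\cE_k(\cP_s)=\inf_{f_k}\sup_{\mu_s\in\cP_s}\E\,d^2_{\mu_{X,s}}(f_k,f^*_{\mu,s}).
\]
The first infimum runs over consistently fair algorithms, and the second over all algorithms given $k$ observations. Both errors are non-increasing in the sample sizes.

\subsection{Fair Bayes-Optimal Regressors and Quantile Functions}
If bounded real random variables $Z_1,Z_2$ on a common probability space have quantile functions $Q_1,Q_2$, then
\begin{equation}\label{eq:sort}
\|Q_1-Q_2\|^2\le\E(Z_1-Z_2)^2.
\end{equation}
This is the optimality of the monotone coupling~\cite[Theorem 2.18]{villani2003}.

Let $\nu_:$ be laws on $\Omega$ that have densities, with distribution functions $F_:$ and quantile functions $Q_:$. Define $\bar Q=\sum_sw_sQ_s$ and $\vartheta^*_{\nu,s}=\bar Q\circ F_s$. These are the quantile function of the Wasserstein barycenter and the optimal transport map to it from $\nu_s$~\cite{agueh2011}. The map matters only up to $\nu_s$-null sets. Since $F_s(Q_s(u))=u$,
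\begin{equation}\label{eq:match}
\vartheta^*_{\nu,s}\circ Q_s=\bar Q\quad\text{almost everywhere on }(0,1).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.3]{chzhen2020}, \cite{legouic2020}}]\label{thm:bayes}
If every $\mu_{f,s}$ has a density, then $\bar f^*_{\mu,s}=\vartheta^*_{\mu_f,s}\circ f^*_{\mu,s}$ for all $s$.
\end{theorem}

\section{Main Result}\label{sec:main}
\paragraph{Assumptions}
Each half of the meta-theorem needs one assumption. For the lower bound, the model must allow the groups to be identical.

\begin{assumption}\label{asm:diag}
For every $\mu\in\cP_1$, the tuple $(\mu,\dots,\mu)$ lies in $\cP$.
\end{assumption}

For the upper bound, fix $L>1$ and $C_P>0$. Let $\cM_L$ consist of the maps $\vartheta:\Omega\to\Omega$ with
\[
L^{-1}(x-y)\le\vartheta(x)-\vartheta(y)\le L(x-y)\quad\text{whenever }x>y.
\]
A law $\nu$ on $\Omega$ satisfies the \emph{Poincar\'e-type inequality} if, for $Z\sim\nu$ and every $g:\Omega\to\Omega$ with an $L$-Lipschitz derivative,
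\begin{equation}\label{eq:poincare}
\Var g(Z)\le C_P\,\E\,g'(Z)^2.
\end{equation}

\begin{assumption}\label{asm:reg}
For all $\mu_:\in\cP$ and $s\in[M]$, the map $\vartheta^*_{\mu_f,s}$ has a version in $\cM_L$, and $\mu_{f,s}$ satisfies~\eqref{eq:poincare}.
\end{assumption}

This is the second assumption of~\cite{fukuchi2025}.\footnote{We correct two misprints there: the definition of $\cM_L$ has $y-x$ for $x-y$, and the inequality imposed on $\mu_{f,s}$ is displayed with $X^{(s)}$ for $f^*_{\mu,s}(X^{(s)})$.} We always use the version in $\cM_L$.

\paragraph{Meta-theorem}
Define
\[
V_n=M(5B^2+16C_P)\,\frac{1+\ln\tilde n}{\tilde n}.
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm:diag}, $\cE_n(\cP_1)\le\bar\cE_{n_:}(\cP)$. Under Assumption~\ref{asm:reg}, if all $n_s\ge2$,
\begin{equation}\label{eq:main}
\bar\cE_{n_:}(\cP)\le50L^2\sum_sw_s\cE_{n_s-1}(\cP_s)+200L^2V_n.
\end{equation}
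Moreover, one consistently fair algorithm attains the bound~\eqref{eq:main} at all these sample sizes, up to a factor that does not depend on them.
\end{theorem}

The meta-theorem of~\cite{fukuchi2025} has two further parameters $\alpha>0$ and $\beta\ge0$. They come from a complexity assumption: nested subclasses of the transport maps, indexed by $j$, must have squared approximation error $O(2^{-\alpha j})$ and $\epsilon$-entropy $O(2^{\beta j}\ln(1/\epsilon))$ for small $\epsilon$. We recover its conclusion for every $(\alpha,\beta)$ without that assumption.

\begin{corollary}[Fukuchi's meta-theorem]\label{cor:fukuchi}
Suppose that Assumptions~\ref{asm:diag} and~\ref{asm:reg} hold. Then $\cE_n(\cP_1)\le\bar\cE_{n_:}(\cP)$, and there is a constant $C$ such that, for all $\alpha>0$, $\beta\ge0$, and positive sample sizes,
\begin{equation}\label{eq:fukuchi}
\bar\cE_{2n_:}(\cP)\le\bar\cE_{n_:+1}(\cP)\le
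C\bigg(L^2\sum_sw_s\cE_{n_s}(\cP_s)+\Big(\frac{\tilde n}{\ln\tilde n}\Big)^{-\alpha/(\alpha+\beta)}\bigg).
\end{equation}
A consistently fair algorithm attains this bound. If $\cE_{k-1}(\cP_s)=O(\cE_k(\cP_s))$ for every $s$, the bound also holds for $\bar\cE_{n_:}(\cP)$ when all $n_s\ge2$.
\end{corollary}

We compare these statements with the original in three respects.
\begin{enumerate}
\item \emph{Sample sizes.} The upper bound in~\cite{fukuchi2025} is printed for $\bar\cE_{n_:}(\cP)$, but Section~4 of that paper gives group $s$ a sample of size $2n_s$. Its proof thus concerns $\bar\cE_{2n_:}(\cP)$. We need only $n_s+1$ observations. With exactly $n_s$ observations and no further condition, the bound is false (Proposition~\ref{prop:extra}).
\item \emph{Identical groups.} The first assumption of~\cite{fukuchi2025} requires that (a) the marginal laws of features and outcomes can be combined freely, (b) $\mu_{\pi(:)}\in\cP$ for every $\mu_:\in\cP$ and permutation $\pi$, and (c) the regression functions of each group form a convex set. The proof of the lower bound there invokes Assumption~\ref{asm:diag} as a consequence of (b). This is valid when $\pi$ may repeat indices. If (b) covers only bijections, the lower bound is false (Proposition~\ref{prop:diag}).
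\item \emph{Assumptions removed.} We never use (a), (c), or the complexity assumption. The upper bound does not use (b) either.
\end{enumerate}

\paragraph{Illustrative Example}
Suppose that both assumptions hold and that $\cE_k(\cP_s)\asymp k^{-a}$ for all $s$, with $0<a<1$. This is the usual situation in nonparametric regression. If $n_s\ge cw_sn$ for some $c>0$, Theorem~\ref{thm:main} gives $\bar\cE_{n_:}(\cP)\asymp n^{-a}$. The bound~\eqref{eq:fukuchi} for a given $(\alpha,\beta)$ yields this only when $a<\alpha/(\alpha+\beta)$.

\section{Optimal Algorithm and Upper Bound}\label{sec:upper}
Like the earlier methods~\cite{chzhen2020,legouic2020,fukuchi2025}, our algorithm estimates the two factors in Theorem~\ref{thm:bayes} and composes them.

\paragraph{Barycenter estimation}
We solve~\eqref{eq:match} by least squares. Given points $\hat Z_{s,1},\dots,\hat Z_{s,n_s}\in\Omega$ for each group, let $\hat Q_s$ be their empirical quantile function, and set $\hat Q=\sum_sw_s\hat Q_s$. With $\varepsilon=B/\sqrt{\tilde n}$, choose $\vartheta_{n,s}\in\cM_L$ such that
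\begin{equation}\label{eq:fit}
\|\vartheta_{n,s}\circ\hat Q_s-\hat Q\|\le\inf_{\vartheta\in\cM_L}\|\vartheta\circ\hat Q_s-\hat Q\|+\varepsilon.
\end{equation}
The tolerance makes a measurable choice possible: take the first suitable element of a fixed sequence that is uniformly dense in $\cM_L$. This is the one-dimensional estimator of Paty, d'Aspremont, and Cuturi~\cite{paty2020}, a constrained isotonic regression, with the empirical barycenter as its target.

\begin{algorithm}[ht]
\KwData{$n_s\ge2$ observations and a conventional regression algorithm $A_s$ for each group $s$}
\KwResult{$\bar f_{n,:}$}
For each $s$ and $i\in[n_s]$, run $A_s$ on the sample of group $s$ without observation $i$, obtaining $f_{s,i}$\;
Compute $\vartheta_{n,:}$ by~\eqref{eq:fit} from the predictions $\hat Z_{s,i}=f_{s,i}(X^{(s)}_i)$\;
Return $\bar f_{n,s}=\vartheta_{n,s}\circ f_{s,1}$ for each $s$\;
\caption{Fair regression by quantile matching}\label{alg}
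\end{algorithm}

\paragraph{Overall algorithm}
Algorithm~\ref{alg} applies~\eqref{eq:fit} to the leave-one-out predictions familiar from cross-validation. Its guarantee holds for any base learner.

\begin{proposition}\label{prop:upper}
Suppose that Assumption~\ref{asm:reg} holds, and let $\mu_:\in\cP$. Write $r^2=\sum_sw_s\E\,d^2_{\mu_{X,s}}(f_{s,1},f^*_{\mu,s})$ for the error of the base learners. The output of Algorithm~\ref{alg} satisfies
\[
\big(\E\,d^2_{\mu_{X,:}}(\bar f_{n,:},\bar f^*_{\mu,:})\big)^{1/2}\le5Lr+4L\sqrt{V_n}+\varepsilon.
\]
\end{proposition}

\begin{remark}[Computation]
Leaving out one observation at a time serves only to save data. With $2n_s$ observations, one may fit $A_s$ once on the first half and take the $\hat Z_{s,i}$ to be its predictions on the second half. The proof is the same.
\end{remark}

\paragraph{Connection between fair regression and transport maps estimation}
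The unobserved values $f^*_{\mu,s}(X^{(s)}_i)$ are an i.i.d.\ sample from $\mu_{f,s}$. The predictions $\hat Z_{s,i}$ differ from them by $r$ in root mean square. It therefore suffices to analyze~\eqref{eq:fit} on a perturbed sample.

\section{Transport Maps Estimation in Wasserstein Barycenter}\label{sec:maps}
\paragraph{Setup}
Let $\nu_:$ be laws on $\Omega$ that have densities and satisfy~\eqref{eq:poincare}, and suppose that $\vartheta^*_{\nu,s}\in\cM_L$ for all $s$. Let $Z_{s,1},\dots,Z_{s,n_s}$ be i.i.d.\ with law $\nu_s$. The estimator~\eqref{eq:fit} is computed from arbitrary $\Omega$-valued random variables $\hat Z_{s,i}$ on the same probability space. We measure the perturbation by
\[
\Delta^2=\sum_s\frac{w_s}{n_s}\sum_{i=1}^{n_s}\E(\hat Z_{s,i}-Z_{s,i})^2.
\]

\paragraph{Estimation Error Bound}
The following bound gives squared error $O(\ln\tilde n/\tilde n)$ when the sample is observed exactly.

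\begin{theorem}\label{thm:maps}
In this setup, $\big(\E\,d^2_{\nu_:}(\vartheta_{n,:},\vartheta^*_{\nu,:})\big)^{1/2}\le4L(\Delta+\sqrt{V_n})+\varepsilon$.
\end{theorem}

The theorem follows from two lemmas. The first is deterministic and reduces the estimation of maps to the estimation of quantile functions.

\begin{lemma}\label{lem:stable}
Let $Q_s$ be the quantile function of $\nu_s$, and put $e^2=\sum_sw_s\|\hat Q_s-Q_s\|^2$. Then $d_{\nu_:}(\vartheta_{n,:},\vartheta^*_{\nu,:})\le4Le+\varepsilon$.
\end{lemma}

The second is the only place where the Poincar\'e-type inequality enters.

\begin{lemma}\label{lem:quantile}
Let $\nu$ be a law on $\Omega$ that has a density and satisfies~\eqref{eq:poincare}. Let $Q$ be its quantile function, and let $Q^{(k)}$ be the empirical quantile function of $k$ independent draws from $\nu$. Then
\[
\E\|Q^{(k)}-Q\|^2\le\frac{5B^2+16C_P\ln k}{k}.
\]
\end{lemma}

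To prove Lemma~\ref{lem:quantile}, we pass from quantile functions to distribution functions, whose sampling error is a binomial variance. The resulting integral is the mean absolute value of a function whose tails are bounded directly by~\eqref{eq:poincare}.

\section{Lower Bound}\label{sec:lower}
When the groups are identical, the Bayes-optimal regressor is already fair, so a fair algorithm also solves the conventional problem. This reduction is Fukuchi's~\cite{fukuchi2025}, and the underlying observation appears in~\cite[Section 4]{chzhen2020}. We include its short proof for completeness.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm:diag}, every algorithm $\bar f_{n,:}$ satisfies
\[
\cE_n(\cP_1)\le\sup_{\mu_:\in\cP}\E\,d^2_{\mu_{X,:}}(\bar f_{n,:},\bar f^*_{\mu,:}).
\]
\end{theorem}

\section{Related Work: Transport Map and Quantile Estimation}
Chzhen et al.~\cite{chzhen2020} and Le Gouic et al.~\cite{legouic2020} introduced post-processing by empirical quantiles for fair regression. The risk bound in~\cite{chzhen2020} assumes densities bounded above and below and a base learner with sub-Gaussian errors. Feng et al.~\cite{feng2026} treat general losses, assuming bounded densities and a smooth target quantile function. The rate of the base learner enters their bound with an exponent below one. Wang et al.~\cite{wang2026} study plug-in estimators under approximate parity. We know of no earlier proof of the meta-theorem other than Fukuchi's.

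That proof combines the objective of Korotin et al.~\cite{korotin2021} with the analysis of potentials developed in~\cite{hutter2021,divol2022}. We follow a different line of work. The estimator~\eqref{eq:fit} comes from~\cite{paty2020}, and Manole et al.~\cite{manole2024} analyze a closely related least squares estimator. Bounding the error of a transport map by the Wasserstein errors of the estimated laws is the theme of~\cite{manole2024,balakrishnan2025}. Lemma~\ref{lem:stable} is a one-dimensional instance of this idea in which the triangle inequality suffices.

For a law with density $p$ and distribution function $F$, Bobkov and Ledoux~\cite{bobkov2019} bound the expectation in Lemma~\ref{lem:quantile} by $\frac{2}{k+1}\int F(1-F)/p$. We work with a regularized form of this integral. Step~1 of our proof adapts the inequality $\|Q_1-Q\|^2\le4\int(F_1-F)^2/p$, for a second law with distribution function $F_1$ and quantile function $Q_1$, due to Jourdain and Malrieu~\cite{jourdain2008,jourdain2012}. The test function in Step~2 is the one behind Muckenhoupt's criterion~\cite{muckenhoupt1972}. We claim no novelty for these devices. Our contribution is to show that, applied to a perturbed sample, they give the meta-theorem.

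\section{Conclusion}
We have derived the meta-theorem for fair regression from two elementary estimates on quantile functions. Under the Lipschitz and Poincar\'e-type conditions, post-processing costs at most a constant factor and an additive term of order $\ln\tilde n/\tilde n$. No further structure of the transport maps is required.

\appendix
\section{Missing Proofs}\label{sec:proofs}
\subsection{Proofs for Section~\ref{sec:maps}}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $e_s=\|\hat Q_s-Q_s\|$, so that $\|\hat Q-\bar Q\|\le\sum_sw_se_s\le e$. For every $\vartheta\in\cM_L$, identity~\eqref{eq:match} gives $d_{\nu_s}(\vartheta,\vartheta^*_{\nu,s})=\|\vartheta\circ Q_s-\bar Q\|$. Since $\vartheta$ is $L$-Lipschitz, the triangle inequality yields
\[
\Big|\,\|\vartheta\circ\hat Q_s-\hat Q\|-d_{\nu_s}(\vartheta,\vartheta^*_{\nu,s})\Big|\le Le_s+e.
\]
Apply this to $\vartheta_{n,s}$ and to $\vartheta^*_{\nu,s}$. By~\eqref{eq:fit},
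\[
d_{\nu_s}(\vartheta_{n,s},\vartheta^*_{\nu,s})
\le\|\vartheta^*_{\nu,s}\circ\hat Q_s-\hat Q\|+\varepsilon+Le_s+e
\le2(Le_s+e)+\varepsilon.
\]
The $w_:$-weighted root mean square of the right side is at most $2(L+1)e+\varepsilon\le4Le+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
First, \eqref{eq:poincare} holds for every Lipschitz $g:\R\to\R$. If $g$ is smooth, apply it to $a+\delta g$ with $a\in\Omega$ and $\delta>0$ small, and divide by $\delta^2$. In general, mollify $g$. The mollifications converge uniformly, and their derivatives converge boundedly almost everywhere, which suffices because $\nu$ has a density.

Let $Z\sim\nu$ have density $p$ and distribution function $F$, and let $F^{(k)}$ be the empirical distribution function. Put
\[
I=[\inf\Omega,\sup\Omega],\qquad W=\|Q^{(k)}-Q\|,\qquad q=p+\frac1{kB}.
\]

\emph{Step 1: from quantiles to distribution functions.}
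For $z\in I$, let $h(z)=|Q^{(k)}(F(z))-z|$, where $Q^{(k)}(0)$ is the smallest sample point. Since $F(Q(u))=u$, we have $\int_Ih^2p=\|h\circ Q\|^2=W^2$. As $h\le B$, it follows that $\int_Ih^2q\le W^2+B^2/k$.

Let $A\subset(0,1)\times I$ be the region between the graphs of $Q$ and $Q^{(k)}$. Its points $(u,z)$ are of two kinds:
\begin{align*}
Q(u)\le z<Q^{(k)}(u)&\iff F^{(k)}(z)<u\le F(z),\\
Q^{(k)}(u)\le z<Q(u)&\iff F(z)<u\le F^{(k)}(z).
\end{align*}
In both cases, monotonicity places $Q^{(k)}(u)$ between $z$ and $Q^{(k)}(F(z))$, so $|Q^{(k)}(u)-z|\le h(z)$. The section of $A$ at $z$ has length $|F^{(k)}(z)-F(z)|$. Integrating over $A$ in the two orders gives
\[
W^2=2\iint_A|Q^{(k)}(u)-z|\,dz\,du
\le2\int_Ih\,|F^{(k)}-F|
\le\frac12\int_Ih^2q+2\int_I\frac{(F^{(k)}-F)^2}{q}.
\]
Insert the bound on $\int_Ih^2q$ and rearrange. Since $\E(F^{(k)}-F)^2=F(1-F)/k$, we obtain
\begin{equation}\label{eq:step1}
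k\,\E W^2\le B^2+4\int_I\frac{F(1-F)}{q}.
\end{equation}

\emph{Step 2: bounding the integral.}
Choose $m$ with $F(m)=1/2$, and set $G(z)=\int_m^z1/q$. This function is increasing and Lipschitz, and $|G|\le kB^2$ on $I$. By Fubini's theorem,
\[
\int_I\frac{F(1-F)}q\le\int_{-\infty}^m\frac Fq+\int_m^\infty\frac{1-F}q=\E|G(Z)|.
\]
For $t>0$, apply~\eqref{eq:poincare} to $g=(G\lor0)\land t$. The variable $g(Z)$ equals $0$ with probability $1/2$, and equals $t$ when $G(Z)\ge t$. Also, $0\le g'\le1/q$, so $g'p\le1$. With $Z'$ an independent copy of $Z$,
\[
\frac{t^2}2\,\Prob\{G(Z)\ge t\}\le\frac12\E\big(g(Z)-g(Z')\big)^2=\Var g(Z)
\le C_P\int(g')^2p\le C_P\int g'\le C_Pt.
\]
The symmetric argument applies to $-G$, so $\Prob\{|G(Z)|\ge t\}\le4C_P/t$. Hence
\[
\E|G(Z)|\le B^2+\int_{B^2}^{kB^2}\frac{4C_P}t\,dt=B^2+4C_P\ln k.
\]
Substitution into~\eqref{eq:step1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maps}]
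Let $\tilde Q_s$ be the empirical quantile function of $Z_{s,1},\dots,Z_{s,n_s}$. For fixed data, apply~\eqref{eq:sort} to $(\hat Z_{s,i},Z_{s,i})$ with $i$ uniform on $[n_s]$. Taking expectations gives $\sum_sw_s\E\|\hat Q_s-\tilde Q_s\|^2\le\Delta^2$. By Lemma~\ref{lem:quantile},
\[
\sum_sw_s\E\|\tilde Q_s-Q_s\|^2\le(5B^2+16C_P)\sum_sw_s\rho(n_s)\le V_n,
\]
because $w_s\rho(n_s)\le\rho(n_s/w_s)\le\rho(\tilde n)$. Minkowski's inequality gives $(\E e^2)^{1/2}\le\Delta+\sqrt{V_n}$, and Lemma~\ref{lem:stable} finishes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}
\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $\nu_:=\mu_{f,:}$ and $Z_{s,i}=f^*_{\mu,s}(X^{(s)}_i)$. Each $f_{s,i}$ is independent of $X^{(s)}_i$ and has the same law as $f_{s,1}$, so $\Delta=r$. Insert $\vartheta_{n,s}\circ f^*_{\mu,s}$ between $\bar f_{n,s}$ and $\bar f^*_{\mu,s}$. By Theorem~\ref{thm:bayes} and the Lipschitz property of $\vartheta_{n,s}$,
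\[
d_{\mu_{X,:}}(\bar f_{n,:},\bar f^*_{\mu,:})
\le L\,d_{\mu_{X,:}}(f_{:,1},f^*_{\mu,:})+d_{\nu_:}(\vartheta_{n,:},\vartheta^*_{\nu,:}).
\]
Take root mean squares and apply Theorem~\ref{thm:maps}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $n$ observations from $\mu\in\cP_1$, divide them into groups of sizes $n_:$ and run the algorithm. Return $\bar f_{n,S}$, where $S$ is drawn independently with probabilities $w_:$. Under $(\mu,\dots,\mu)\in\cP$, the Bayes-optimal regressor satisfies demographic parity, so $\bar f^*_{\mu,s}=f^*_{\mu,1}$ for every $s$. Consequently,
\[
\E\,d^2_{\mu_{X,1}}(\bar f_{n,S},f^*_{\mu,1})=\E\,d^2_{\mu_{X,:}}(\bar f_{n,:},\bar f^*_{\mu,:}).
\]
Taking the supremum over $\mu$ proves the claim. (If $\Omega$ is an interval, Jensen's inequality lets one return $\sum_sw_s\bar f_{n,s}$ instead, avoiding randomization.)
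\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, put $R^2=\sum_sw_s\cE_{n_s-1}(\cP_s)$. Choose each $A_s$ with worst-case error at most $\cE_{n_s-1}(\cP_s)+\varepsilon^2$, so that $r\le R+\varepsilon$. Since $\varepsilon\le\sqrt{V_n}$, Proposition~\ref{prop:upper} bounds the worst-case error of Algorithm~\ref{alg} by
\[
\big(5LR+10L\sqrt{V_n}\big)^2\le50L^2R^2+200L^2V_n.
\]
If $\cE_k(\cP_s)\to0$ for every $s$, this bound tends to zero. The output then converges in probability to $\bar f^*_{\mu,:}$, so Algorithm~\ref{alg} is consistently fair.

Otherwise, monotonicity gives $R^2\ge c>0$ at all sample sizes. A common constant regressor is exactly fair and has error at most $B^2\le(B^2/c)R^2$, so it attains the bound up to a fixed factor. Inequality~\eqref{eq:main} itself also holds in this case: running Algorithm~\ref{alg} at the given $n_:$ and returning the constant at all other sample sizes is consistently fair.
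\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fukuchi}]
Apply Theorem~\ref{thm:main} with sample sizes $n_s+1\le2n_s$. Increasing the sample sizes can only decrease $V_n$. Since $\tilde n\ge1/\max_sw_s>1$, we have $V_n=O(\ln\tilde n/\tilde n)$. Finally, $x\le x^{\alpha/(\alpha+\beta)}$ for $x=\ln\tilde n/\tilde n\in(0,1)$. This proves~\eqref{eq:fukuchi}. The remaining claims follow from Theorem~\ref{thm:main} at the sample sizes $n_:$.
\end{proof}

\section{Necessity of the Two Conventions}\label{sec:examples}
Here the \emph{printed assumptions} are conditions (a)--(c) of Section~\ref{sec:main}, with (b) restricted to bijections, together with Assumption~\ref{asm:reg} and the complexity assumption for $(\alpha,\beta)=(2,1)$. The last of these follows from Assumption~\ref{asm:reg}, since any subset of $\cM_L^M$ has nested $2^{-j}$-nets in the uniform norm of log-cardinality $O(2^j)$. In both examples, $M=2$, $w_:=(1/2,1/2)$, $\Omega=(-2,2)$, and $Y\in\{-1,1\}$.

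\begin{proposition}\label{prop:diag}
There is a model satisfying the printed assumptions with $\bar\cE_{n_:}(\cP)=0<\cE_n(\cP_1)$ at all sample sizes.
\end{proposition}
\begin{proof}
Under $\mu^t$, let $X$ be uniform on $[-1/4,1/4]$ and $\E[Y\mid X]=X+t$. Take $\cP=\{(\mu^t,\mu^{-t}):|t|\le1/4\}$. There is only one feature law, which gives (a), and (b) and (c) are immediate. The laws $\mu_{f,s}$ are uniform and satisfy~\eqref{eq:poincare}. The transport maps are $z\mapsto z\mp t$ on $[-1,1]$. Extended linearly so as to fix $\pm2$, they lie in $\cM_2$.

For every $t$, the fair Bayes-optimal regressor is $x\mapsto x$ in both groups, so $\bar\cE_{n_:}(\cP)=0$. However, $t=1/4$ and $t=-1/4$ give different regression functions and mutually absolutely continuous sample laws. Hence $\cE_n(\cP_1)>0$.
\end{proof}

\begin{proposition}\label{prop:extra}
There is a model satisfying Assumption~\ref{asm:diag} and the printed assumptions for which no constant $C$ makes the right side of~\eqref{eq:fukuchi}, with $(\alpha,\beta)=(2,1)$, an upper bound on $\bar\cE_{n_:}(\cP)$ at all sample sizes.
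\end{proposition}

A regressor trained on $k$ observations has access to $k+1$ features, counting its argument. We use Shamir's secret sharing~\cite{shamir1979} to make this last feature indispensable.

\begin{proof}
\emph{The model.}
Let $c_j=2^{-3^j}$ for $j\ge1$, so that $\sum_{i>j}c_i\le2c_j^3$. Choose integers $k_j\ge2$ and primes $q_j>k_j$ inductively, writing $T_j$ for a uniform element of the field $\mathbb F_{q_j}$. Take $k_j$ so large that $(\ln(2k_j)/(2k_j))^{2/3}\le c_j^6$ and that, with probability at least $1-c_j^6$, $k_j$ independent copies of $T_i$ cover $\mathbb F_{q_i}$ for every $i<j$. Then take $q_j$ so large that $k_j+1$ independent copies of $T_j$ are distinct with probability at least $1-c_j^6$.

Fix Borel isomorphisms $\kappa_j:[-1,1]^{\mathbb F_{q_j}}\to\mathbb F_{q_j}^{\mathbb N}$. A member of $\cP_1$ is specified by arbitrary functions $v_j:\mathbb F_{q_j}\to[-1,1]$ and coefficients $a_{j,l}\in\mathbb F_{q_j}^{\mathbb N}$, for $j\ge1$ and $0\le l<k_j$. Define
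\[
\pi_j(t)=\kappa_j(v_j)\,t^{k_j}+\sum_{l<k_j}a_{j,l}\,t^l,
\qquad
\varphi(u)=\frac{\sin(2\pi|u|)}{4\pi}.
\]
With $U$ uniform on $[-1,1]$ and $U,T_1,T_2,\dots$ independent, set
\[
X=\big(U,(T_j,\pi_j(T_j))_{j\ge1}\big),
\qquad
\E[Y\mid X]=f_v(X)=U+\varphi(U)\sum_jc_jv_j(T_j).
\]
Let $\cP=\cP_1\times\cP_1$, so that (b) and Assumption~\ref{asm:diag} hold. The outcome is always a uniform sign, which gives (a). The function $f_v$ is affine in $v$, which gives (c). For $|b|\le1$, the map $u\mapsto u+b\varphi(u)$ is a bijection of $[-1,1]$ with slopes in $[1/2,3/2]$. Thus $f_v(X)$ has a density between $1/3$ and $1$ on $[-1,1]$. This gives~\eqref{eq:poincare} with a common constant, and the transport maps, extended by the identity, lie in $\cM_3$.

\emph{The conventional error.}
Take $n_1=n_2=k_j$. With probability at least $1-2c_j^6$, the training features and the test feature determine $\pi_1,\dots,\pi_j$ by interpolation, and hence $v_1,\dots,v_j$. On this event, predict with the series for $f_v$ truncated at $j$; otherwise predict $U$. This shows that $\cE_{k_j}(\cP_1)\le6c_j^6$. The right side of~\eqref{eq:fukuchi} is therefore $O(c_j^6)$.

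\emph{The fair error.}
Consider two priors in which all parameters vanish except $v_j$ and the $a_{j,l}$ of group~1. In both, these coefficients are independent and uniform. In the first, $v_j=0$. In the second, the values of $v_j$ are independent uniform signs.

Condition on the observed $U$'s and $T$'s, and suppose that the $k_j$ values of $T_j$ in group~1 are distinct. The Vandermonde matrix is then invertible, so the observed values of $\pi_j$ are jointly uniform and independent of $v_j$. Under either prior, the outcomes are independent with means given by the $U$'s. The two laws of the data are thus within $c_j^6$ in total variation.

Under the first prior, the target in group~2 is $U$. Under the second, its $L^2$ distance from $U$ is $\|Q_1-Q_2\|/2$ by~\eqref{eq:match}, where $Q_s$ is the quantile function of $\mu_{f,s}$. Since $\|Q_s\|\le1$ and $\E[U\varphi(U)]=0$,
\[
\frac{\|Q_1-Q_2\|}2\ge\frac{\|Q_1\|^2-\|Q_2\|^2}4=\frac{c_j^2\,\E\varphi(U)^2}4=:\delta_j.
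\]
Consider the event that an algorithm's output for group~2 is within $\delta_j/2$ of $U$. Its probabilities under the two priors differ by at most $c_j^6$. Under one of them, the algorithm therefore errs by at least $\delta_j/2$ with probability at least $(1-c_j^6)/2$. Hence $\bar\cE_{n_:}(\cP)$ is at least a constant multiple of $c_j^4$, which is not $O(c_j^6)$.
\end{proof}

\end{document}
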